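\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DR}{\mathbb{D}_R}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof of Almost Sure Convergence of the Zeroth-Order Mirror Descent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of a theorem of Paul, Mahindrakar and Kalaimani: with a noisy and biased oracle, the function values of averaged zeroth-order mirror descent converge almost surely to an explicit neighbourhood of the optimal value. We turn the usual one-step inequality in conditional expectation into a single nonnegative supermartingale, and the theorem follows because its paths are bounded. The argument needs no separate analysis of the accumulated noise, and it does not require the step-sizes to be monotone or square-summable. The same supermartingale gives an exponential concentration inequality, although the noise is only assumed to have two moments.
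\end{abstract}

\section{Introduction}
Derivative-free optimization seeks to minimize a function from its values alone. A common approach is to estimate a subgradient by a finite difference along a Gaussian direction \cite{NS} and to pass the estimate to stochastic mirror descent \cite{NJLS,NL}. The result is the zeroth-order mirror descent (ZOMD) algorithm. Smoothing and measurement bias give the estimate a systematic error, so one can only expect to come within some distance $r$ of the optimal value. Bounds in expectation follow from a one-step drift inequality for the Bregman divergence; see \cite{NJLS} and, for biased oracles, \cite{HPGS}.

Paul, Mahindrakar and Kalaimani \cite[Theorem~1]{PMK} proved that the bound $r$ holds asymptotically along almost every trajectory. The obstacle is that the systematic error contributes a non-summable term to the drift, so the Robbins--Siegmund theorem \cite{RS} does not apply directly. Their proof sums a pathwise inequality and controls the random terms with three lemmas: almost sure summability of the squared steps, a variance bound for the centred noise, and a martingale strong law. Two families of stopping times complete the argument.

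The shortest earlier route known to us is the routine streamlining of that proof, in which one divides the summed inequality by the sum of the step-sizes. This removes the stopping times. It still needs the summability estimate, the variance bound and a limit theorem for square-integrable martingales. Neely's almost sure drift-plus-penalty theorem \cite[Theorem~5]{Neely} is a close relative, and it too rests on a second-moment bound for increments and a martingale strong law. More recently, persistent bias has been studied through input-to-state stability of stochastic recursive inclusions \cite{PSM}.

In this letter we show that the drift inequality is enough by itself. We add a large constant to the Bregman divergence. Since the constraint set is compact, the shifted divergence varies only by a factor close to one, so its additive drift can be written as a multiplicative drift with arbitrarily small loss. Compensating a positive Lyapunov function by an exponential factor is a classical device in the Donsker--Varadhan theory of Markov processes; see Kontoyiannis and Meyn \cite{KM}. That a bounded potential yields exponential moments goes back to Khas'minskii \cite{Kh}. These ideas, like the smoothing and one-step estimates that we reprove below, are not new. The contributions of this letter are the following.
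\begin{enumerate}
\item We derive both assertions of \cite[Theorem~1]{PMK} from one nonnegative supermartingale. None of the three lemmas mentioned above is needed.
\item We obtain them for all positive step-sizes that tend to zero and have infinite sum, including $1/\sqrt{t}$.
\item We obtain from the same supermartingale a failure probability that decays exponentially in the sum of the step-sizes. The bound in \cite[Theorem~2]{PMK} decays like the reciprocal of that sum.
\end{enumerate}

\section{Notation and Mathematical Preliminaries}
Fix a norm $\norm{\cdot}$ on $\R^n$. Its dual is $\norm{\cdot}_*$, and $\norm{\cdot}_2$ is the Euclidean norm. Throughout, $u\sim\mathcal{N}(0_n,I_n)$, and relations between random variables hold almost surely (a.s.).

Let $f:\R^n\to\R$ be convex and $\delta\ge0$. We write $g\in\partial_\delta f(x)$ if
\[
\inprod{g}{y-x}\le f(y)-f(x)+\delta\quad\text{for all }y\in\R^n .
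\]
The class $\mathcal{C}^{0,0}$ is defined by $|f(x)-f(y)|\le L_0\norm{x-y}$, and the class $\mathcal{C}^{1,1}$ by $\norm{\nabla f(x)-\nabla f(y)}_*\le L_1\norm{x-y}$. In both cases $f$ grows at most quadratically. Hence, for $\mu>0$, the Gaussian approximation $f_\mu(x)=\E[f(x+\mu u)]$ is finite and convex. Differentiating the Gaussian density under the integral sign gives \cite{NS}
\begin{equation}\label{eq:grad}
\nabla f_\mu(x)=\frac1\mu\,\E\big[(f(x+\mu u)-f(x))\,u\big].
\end{equation}

We use one fact about martingales. It is Markov's inequality applied to the process stopped when it first reaches the level $a$.

\begin{lemma}[Ville's inequality; see {\cite[Lemma~1]{HRMS}}]\label{lem:ville}
If $\{Z_t\}_{t\ge1}$ is a nonnegative supermartingale and $a>0$, then $\mathbb{P}(Z_t\ge a\text{ for some }t)\le\E[Z_1]/a$. In particular, $\sup_t Z_t<\infty$ a.s.
\end{lemma}

\section{Problem Statement}
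The setting is that of \cite{PMK}. We wish to solve
\begin{equation}\tag{CP1}
f^*=\min_{x\in\X}f(x),
\end{equation}
where $\X\subset\R^n$ is convex and compact with diameter $D>0$, and $f$ is a convex function in $\mathcal{C}^{0,0}$ or $\mathcal{C}^{1,1}$. Fix a minimizer $x^*\in\X$.

A query at a point $x$ returns $f(x)+e$. The random error $e$ has mean at most $B$ in absolute value and second moment at most $V^2$; Assumption~\ref{as:noise} below gives the precise conditional form. The oracle is called unbiased if $B=0$.

\section{Zeroth-Order Mirror Descent Algorithm}
Let $R$ be a $\sigma_R$-strongly convex function, differentiable on an open set containing $\X$. Its Bregman divergence
\[
\DR(x,y)=R(x)-R(y)-\inprod{\nabla R(y)}{x-y}
\]
satisfies $\DR(x,y)\ge\frac{\sigma_R}{2}\norm{x-y}^2$. The gradient of a differentiable convex function is continuous \cite[Theorem~25.5]{Rock}, so compactness gives
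\begin{equation}\label{eq:M}
0<M:=\max_{x\in\X}\DR(x^*,x)<\infty .
\end{equation}

The algorithm starts from $x_1\in\X$. At step $t$ it draws $u_t\sim\mathcal{N}(0_n,I_n)$ and queries the oracle at $x_t+\mu u_t$ and at $x_t$, incurring errors $e_t^1$ and $e_t^2$. It then computes
\begin{align}
\tilde g_t&=\frac{f(x_t+\mu u_t)-f(x_t)+e_t^1-e_t^2}{\mu}\,u_t,\label{eq:g}\\
x_{t+1}&=\argmin_{x\in\X}\big\{\alpha_t\inprod{\tilde g_t}{x-x_t}+\DR(x,x_t)\big\}.\label{eq:md}
\end{align}
The averaged iterate is
\[
z_t=\frac1{A_t}\sum_{k=1}^t\alpha_kx_k,\qquad A_t=\sum_{k=1}^t\alpha_k .
\]
Put $\F_t=\sigma(x_k:k\le t)$ and $\mathcal{H}_t=\sigma(x_k,u_k:k\le t)$.

\begin{assumption}\label{as:step}
The step-sizes are positive numbers with $\alpha_t\to0$ and $A_t\to\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
For every $t$, the vector $u_t$ is independent of $\F_t$, and for $i=1,2$,
\[
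\big|\E[e_t^i\mid\mathcal{H}_t]\big|\le B,\qquad \E[(e_t^i)^2\mid\mathcal{H}_t]\le V^2 .
\]
\end{assumption}

\begin{remark}
Assumptions 1 and 2 of \cite{PMK} imply these. They require in addition that the step-sizes decrease, that $\sum_t\alpha_t^2<\infty$, and that the errors be independent and identically distributed.
\end{remark}

\section{Main Result}
We first bound two moments of $\tilde g_t$. We then prove almost sure convergence, and finally read off the finite time bound.

\subsection{Properties of the Approximated Subgradient}
As in \cite[Section~V-B]{PMK}, the convergence theorem is stated in terms of constants $\delta,B_1,K\ge0$ such that, for all $t$,
\begin{equation}\label{eq:P}
\begin{gathered}
\E[\tilde g_t\mid\F_t]=g_t+b_t,\quad g_t\in\partial_\delta f(x_t),\quad \norm{b_t}_*\le B_1,\\
\E[\norm{\tilde g_t}_*^2\mid\F_t]\le K .
\end{gathered}
\end{equation}
The following computation, which follows \cite{NS,PMK}, supplies such constants.

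\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{as:noise}, \eqref{eq:P} holds with a finite $K$, with $B_1=\frac{2B}{\mu}\E\norm{u}_*$, and with
\[
\delta=\begin{cases}
\mu L_0\,\E\norm{u}&\text{if }f\in\mathcal{C}^{0,0},\\
\frac12\mu^2L_1\,\E\norm{u}^2&\text{if }f\in\mathcal{C}^{1,1}.
\end{cases}
\]
\end{lemma}

\begin{proof}
In \eqref{eq:g}, condition first on $\mathcal{H}_t$ and then on $\F_t$. The square of a sum of three numbers is at most three times the sum of their squares, so we may take
\[
K=\frac3{\mu^2}\sup_{x\in\X}\E\Big[\big((f(x+\mu u)-f(x))^2+2V^2\big)\norm{u}_*^2\Big].
\]
This is finite because $\X$ is bounded and $f$ grows at most quadratically. By \eqref{eq:grad}, $\E[\tilde g_t\mid\F_t]=\nabla f_\mu(x_t)+b_t$, where
\[
b_t=\frac1\mu\,\E\big[\E[e_t^1-e_t^2\mid\mathcal{H}_t]\,u_t\bigm|\F_t\big]
\]
has dual norm at most $B_1$.

Jensen's inequality gives $f\le f_\mu$. The difference $f(x+\mu u)-f(x)$ is at most $\mu L_0\norm{u}$ in the first case, and at most $\mu\inprod{\nabla f(x)}{u}+\frac12\mu^2L_1\norm{u}^2$ in the second. Taking expectations gives $f_\mu\le f+\delta$. Hence, by convexity of $f_\mu$,
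\[
\inprod{\nabla f_\mu(x)}{y-x}\le f_\mu(y)-f_\mu(x)\le f(y)-f(x)+\delta .
\]
Thus $g_t=\nabla f_\mu(x_t)$ lies in $\partial_\delta f(x_t)$.
\end{proof}

\subsection{Almost Sure Convergence of the ZOMD Algorithm}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:step} and \ref{as:noise} hold. Let $\delta,B_1,K$ be any constants satisfying \eqref{eq:P}, and put $r=\delta+B_1D$. Then, almost surely, for every $\epsilon>0$:
\begin{enumerate}
\item $f(x_t)-f^*\le r+\epsilon$ for infinitely many $t$;
\item $f(z_t)-f^*\le r+\epsilon$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

The proof uses only the standard one-step estimate of mirror descent \cite{NJLS}. To state it, define the nonnegative quantities
\[
d_t=\DR(x^*,x_t),\quad \Delta_t=f(x_t)-f^*,\quad r_t=r+\frac{K\alpha_t}{2\sigma_R}.
\]

\begin{lemma}\label{lem:drift}
$\E[d_{t+1}\mid\F_t]\le d_t-\alpha_t\Delta_t+\alpha_tr_t$.
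\end{lemma}

\begin{proof}
We use in turn the definition of $\DR$, the optimality condition for \eqref{eq:md} together with strong convexity, and Young's inequality:
\begin{align*}
d_{t+1}-d_t
&=\inprod{\nabla R(x_t)-\nabla R(x_{t+1})}{x^*-x_{t+1}}\\
&\qquad-\DR(x_{t+1},x_t)\\
&\le\alpha_t\inprod{\tilde g_t}{x^*-x_{t+1}}-\frac{\sigma_R}{2}\norm{x_{t+1}-x_t}^2\\
&\le\alpha_t\inprod{\tilde g_t}{x^*-x_t}+\frac{\alpha_t^2}{2\sigma_R}\norm{\tilde g_t}_*^2 .
\end{align*}
Now condition on $\F_t$ and apply \eqref{eq:P}, which gives $\inprod{g_t+b_t}{x^*-x_t}\le-\Delta_t+\delta+B_1D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_t=\sum_{k=1}^t\alpha_k\Delta_k$ and $\rho_t=\sum_{k=1}^t\alpha_kr_k$, with $S_0=\rho_0=0$. Fix $c>0$ and set
\begin{equation}\label{eq:Z}
Z_t=(c+d_t)\exp\Big(\frac{S_{t-1}}{c+M}-\frac{\rho_{t-1}}{c}\Big).
\end{equation}
Since $c\le c+d_t\le c+M$, Lemma~\ref{lem:drift} and $1+y\le e^y$ give
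\begin{align*}
\E[c+d_{t+1}\mid\F_t]
&\le(c+d_t)\Big(1-\frac{\alpha_t\Delta_t}{c+M}+\frac{\alpha_tr_t}{c}\Big)\\
&\le(c+d_t)\exp\Big(-\frac{\alpha_t\Delta_t}{c+M}+\frac{\alpha_tr_t}{c}\Big).
\end{align*}
As $S_t$ is $\F_t$-measurable, this says that $\E[Z_{t+1}\mid\F_t]\le Z_t$. Also $Z_1\le c+M$. By Lemma~\ref{lem:ville}, $Z^*=\sup_tZ_t$ is a.s.\ finite, and taking logarithms in \eqref{eq:Z} yields
\[
\frac{S_t}{c+M}\le\frac{\rho_t}{c}+\log\frac{Z^*}{c}\qquad\text{for all }t .
\]
Divide by $A_t$. Since $r_t\to r$ and $A_t\to\infty$, the weighted average $\rho_t/A_t$ tends to $r$, so $\limsup_tS_t/A_t\le(1+M/c)\,r$. Letting $c\to\infty$ through the integers, we obtain
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1{A_t}\sum_{k=1}^t\alpha_k\Delta_k\le r\quad\text{a.s.}
\end{equation}
This rules out $\Delta_t>r+\epsilon$ for all large $t$, which proves 1). By convexity, $f(z_t)-f^*$ is at most the average in \eqref{eq:avg}, which proves 2).
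\end{proof}

\begin{remark}
The process $Z_t$ depends on the iterates alone. We therefore never need $\tilde g_t$ to be $\F_{t+1}$-measurable. That property is used in \cite{PMK} to form the noise martingale, and it can fail when the constraint in \eqref{eq:md} is active. On the other hand, we do rely on \eqref{eq:M}. It is automatic under the hypothesis on $R$ in \cite{PMK}, which excludes mirror maps whose gradient blows up on the boundary of $\X$.
\end{remark}

Lemma~\ref{lem:oracle} and $\E\norm{u}_2^2=n$ make the neighbourhood explicit.

\begin{corollary}[ZOMD with biased or unbiased oracle]\label{cor:radius}
Suppose that $\norm{\cdot}\le\kappa_0\norm{\cdot}_2$ and $\norm{\cdot}_*\le\kappa_1\norm{\cdot}_2$. Then the conclusions of Theorem~\ref{thm:main} hold with
\[
r=\frac{2\kappa_1B\sqrt n}{\mu}\,D+
\begin{cases}
\kappa_0\mu L_0\sqrt n&\text{if }f\in\mathcal{C}^{0,0},\\
\frac12\kappa_0^2\mu^2L_1n&\text{if }f\in\mathcal{C}^{1,1}.
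\end{cases}
\]
For an unbiased oracle the first term vanishes.
\end{corollary}

\begin{remark}
With $\kappa_0=1$ these are the radii in \cite[Corollaries 2 and 3]{PMK}, where we read $\kappa_1$ as it is used in the proofs there. The factor $\kappa_0$ is omitted in \cite{PMK}, but the formula for $\delta$ needs it for a general norm. For example, take $f=\norm{\cdot}=\norm{\cdot}_1$, so that $L_0=1$, and let $x=(\mu,\dots,\mu)$. Every coordinate of $\nabla f_\mu(x)$ equals $\mathbb{P}(|\mathcal{N}(0,1)|\le1)<0.7$. Testing $\nabla f_\mu(x)\in\partial_\delta f(x)$ at $y=0$ forces $\delta\ge0.3\mu n$. Theorem~\ref{thm:main} is unaffected, since it covers every valid choice of constants.
\end{remark}

\subsection{Concentration Bound: Finite Time Analysis}
Summing the inequality of Lemma~\ref{lem:drift} gives the familiar bound $\E[f(z_t)]-f^*\le m_t$, where
\[
m_t=\frac{M+\rho_t}{A_t}=r+\frac1{A_t}\Big(M+\frac{K}{2\sigma_R}\sum_{k=1}^t\alpha_k^2\Big).
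\]
The supermartingale \eqref{eq:Z} shows that errors above this level are exponentially unlikely.

\begin{theorem}\label{thm:conc}
In the setting of Theorem~\ref{thm:main}, for every $t\ge1$ and every $s>m_t$,
\[
\mathbb{P}\big(f(z_t)-f^*\ge s\big)\le\exp\Big(-\frac{A_t}{M}\big(\sqrt s-\sqrt{m_t}\big)^2\Big).
\]
\end{theorem}

\begin{proof}
On this event $S_t\ge sA_t$, and so
\[
Z_{t+1}\ge c\exp\Big(\frac{sA_t}{c+M}-\frac{\rho_t}{c}\Big).
\]
Since $Z_1\le c+M\le ce^{M/c}$, Lemma~\ref{lem:ville} bounds the probability by
\[
\exp\Big(A_t\Big(\frac{m_t}{c}-\frac{s}{c+M}\Big)\Big).
\]
The choice $c=M\sqrt{m_t}/(\sqrt s-\sqrt{m_t})$ gives the claim.
\end{proof}

\begin{remark}
With only two moments, estimating the noise terms by the Markov and Chebyshev inequalities leads to polynomial tails, as in \cite[Theorem~2]{PMK} and \cite[Section~3.1]{SGD26}. Theorem~\ref{thm:conc} does better because no oracle error, however large, can push $d_t$ above $M$.
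\end{remark}

\begin{corollary}
Let $\epsilon>0$ and $0<p<1$. Then $\mathbb{P}(f(z_t)-f^*<r+\epsilon)\ge p$ whenever
\[
m_t\le r+\frac\epsilon2\quad\text{and}\quad A_t\ge\frac{16M(r+\epsilon)}{\epsilon^2}\log\frac1{1-p}.
\]
Both conditions hold for all large $t$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:conc} with $s=r+\epsilon$, for which $\sqrt s-\sqrt{m_t}\ge\epsilon/(4\sqrt s)$. The last assertion holds because $m_t\to r$ and $A_t\to\infty$.
\end{proof}

\section{Conclusion}
On a compact constraint set, the drift inequality that gives convergence of the ZOMD algorithm in expectation also gives its almost sure convergence to the same neighbourhood. One nonnegative supermartingale connects the two. It recovers the main theorem of \cite{PMK} under weaker step-size conditions and yields an exponential finite time bound. A natural next question is whether an equally short argument covers unbounded Bregman divergences, such as the relative entropy on the simplex.

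\end{document}
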